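# Optimal Binarization of Metric Energy Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-label energy can be bounded from below by a single maximum flow: the labels are written as binary words, and roof duality [6] is applied to the resulting binary energy. Shekhovtsov, Kolmogorov, Kohli, Hlaváč, Rother and Torr [15] studied this approach for two encodings. The first [7, 13] needs a linear order on the labels. Its bound (LP-2) depends on that order and is in general weaker than the standard linear relaxation (LP-1). The second encoding needs no order, but its relaxation is degenerate.

We ask how close to LP-1 the *best possible* encoding comes, and whether it has to be built from orders. We consider metric energies with $K$ labels and all *local* binarizations. These may use any number of bits and auxiliary variables. They may adapt both the encoding and the binary terms to a neighborhood of any fixed radius.

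We prove the following. a) For the Potts model, the largest fraction of the LP-1 bound that a local binarization can guarantee is exactly $3/(K+1)$. b) For every metric, if the guarantee must keep the univariate potentials at full weight, a mixture of label orders is optimal. Such a mixture can be extracted from any binarization. c) An order-independent binarization of the Potts model that guarantees any positive fraction needs $2^{K-1}-1$ bits per node, and this number suffices for the optimal fraction.

The constructions are simple, and the main contribution is the matching impossibility results. These hold for all bisubmodular relaxations [9], of which roof duality is a special case.

## 1 Introduction

**Outline.** Sect. 2 defines metric energies and LP-1. Sect. 3 collects the properties of roof duality that we use. Local binarizations and their guarantees are defined in Sect. 4, and mixtures of orders are analyzed in Sect. 5. Sects. 6 and 7 derive restrictions that hold whatever the encoding is. Result a) is proved in Sect. 8 and result b) in Sect. 9. The appendix treats order-independent binarizations.

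### Notation

We write $\mathbb B=\{0,1\}$, and $\delta_{\{R\}}$ for the indicator of a condition $R$. The label set is $\mathcal L=\{1,\dots,K\}$ with $K\ge2$. The simplex of distributions on $\mathcal L$ is $\Delta$, and its vertices are $e_1,\dots,e_K$. For $S\subseteq\mathcal L$ we put $\mathbf 1_S=\sum_{i\in S}e_i$ and $p(S)=\langle\mathbf 1_S,p\rangle$, and $\mathbf 1=\mathbf 1_{\mathcal L}$. A set *separates* two labels if it contains exactly one of them. A *split* is a pair $\{S,\mathcal L\setminus S\}$ of non-empty sets.

## 2 Metric Energies

Fix a metric $d$ on $\mathcal L$ with rational values. Let $d_{\min}$ and $\bar d$ be its minimum and its average over pairs of distinct labels. The *Potts model* is the case $d(i,j)=\delta_{\{i\ne j\}}$.

An *instance* $\theta$ consists of a finite simple graph $(\mathcal V,\mathcal E)$ with oriented edges, univariate potentials $\theta_s\in\mathbb R_+^{\mathcal L}$, and weights $w_{st}\ge0$. For $\beta>0$ let

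$$E_\beta(x|\theta)=\sum_{s\in\mathcal V}\theta_s(x_s)+\beta\sum_{st\in\mathcal E}w_{st}\,d(x_s,x_t).$$

The energy to be minimized is $E=E_1$.

For a vector $\psi\in\mathbb R^{\mathcal L}$ with zero sum, let

$$\|\psi\|=\max\{\langle y,\psi\rangle \mid y(i)-y(j)\le d(i,j)\ \ \forall i,j\}. \tag{1}$$

By Kantorovich duality, if $a,b\ge0$ have equal sums, then $\|a-b\|$ is the minimum of $\sum_{i,j}\gamma(i,j)d(i,j)$ over non-negative matrices $\gamma$ with marginals $a$ and $b$. Definition (1) also gives

$$|\langle y,\psi\rangle|\le \frac{C}{d_{\min}}\|\psi\|\qquad\text{for all } y\in[0,C]^{\mathcal L}. \tag{2}$$

After its pairwise variables are minimized out, LP-1 for $E_\beta$ reads

$$LB_\beta(\theta)=\min_{\mu\in\Delta^{\mathcal V}}\ \sum_s\langle\theta_s,\mu_s\rangle+\beta\sum_{st}w_{st}\|\mu_s-\mu_t\|.$$

We write $LB=LB_1$. Clearly $0\le LB_\beta(\theta)\le\min_xE_\beta(x|\theta)$.

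## 3 Relaxations of Binary Energies

Consider a quadratic polynomial in binary variables, possibly with hard constraints of the form "literal $\le$ literal". Roof duality [6, 3] replaces each variable $z_u$ by $\nu_u\in[0,1]$ and keeps the linear terms and the constraints. It replaces $\eta z_uz_{u'}$ by $\eta\min(\nu_u,\nu_{u'})$ if $\eta<0$, and by $\eta\max(0,\nu_u+\nu_{u'}-1)$ otherwise. The relaxed function can be minimized by one maximum flow.

For $\nu\in[0,1]^U$ and $r\in(\frac12,1)$, let $[\nu]_r$ be the vector equal to $1$ where $\nu_u>r$, to $0$ where $\nu_u<1-r$, and to $\frac12$ elsewhere. Then $\nu=2\int_{1/2}^1[\nu]_r\,dr$. We call $f:[0,1]^U\to\mathbb R\cup\{\infty\}$ *layered* if it is convex and

$$f(\nu)=2\int_{1/2}^1f([\nu]_r)\,dr\qquad\text{for all }\nu. \tag{3}$$

Formula (3) is the Lovász extension of a function on $\{0,\frac12,1\}^U$. For a finite-valued function, this extension is convex exactly when the function is bisubmodular ([12]; see [9, Theorem 5]). Thus all the generalized roof duals of [9] are layered.

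For half-integral vectors $a,b$, let $a\sqcap b$ keep the components on which they agree and have $\frac12$ elsewhere. Let $a\sqcup b=a+b-a\sqcap b$. If no component is $0$ in one vector and $1$ in the other, then $a\sqcup b$ collects the integral components of both. The following facts are standard.

**Statement 1.** (a) The roof duality relaxation is layered. (b) Sums and partial infima of layered functions are layered. (c) A layered function has a half-integral minimizer, and its half-integral minimizers are closed under $\sqcap$ and $\sqcup$.

*Proof.* (a) The relaxation is a sum of an affine function, terms $\eta|l-l'|$ with $\eta\ge0$, and constraints $l\le l'$. Here $l$ and $l'$ have the form $\nu_u$ or $1-\nu_u$. Rounding is monotone, commutes with $\nu_u\mapsto1-\nu_u$, and preserves the mean. Hence each summand satisfies (3).

(b) Sums are immediate. If $g(\nu)=\inf_\xi f(\nu,\xi)$, then $g$ is convex, and (3) for $f$ gives $g(\nu)\ge2\int g([\nu]_r)\,dr$. Convexity gives the reverse inequality.

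(c) The first claim follows from (3). At the midpoint of $a$ and $b$, convexity and (3) give $f(a\sqcap b)+f(a\sqcup b)\le f(a)+f(b)$. □

## 4 Local Binarizations

Fix an integer $\rho\ge0$. The *view* of a node $s$ is the subinstance induced by the nodes within undirected graph distance $\rho$ of $s$, with $s$ marked. The view of an edge $st$ is induced by the nodes within distance $\rho$ of $s$ or $t$, with $st$ marked. Views are taken up to isomorphisms that preserve marks, orientations, weights and potentials.

**Definition 1.** A *local binarization* of radius $\rho$ assigns

- to each node $s$, as a function of its view, a finite set of bits $U_s$, a *code* $c_s:\mathcal L\to\mathbb B^{U_s}$, and a layered function $f_s$ on $[0,1]^{U_s}$;
- to each edge $st$, as a function of its view, a layered function $f_{st}$ on $[0,1]^{U_s}\times[0,1]^{U_t}$.

The relaxed energy $\hat E(\nu|\theta)=\sum_sf_s(\nu_s)+\sum_{st}f_{st}(\nu_s,\nu_t)$ must satisfy

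$$\hat E\big((c_s(x_s))_{s\in\mathcal V}\,\big|\,\theta\big)\le E(x|\theta)\qquad\text{for all }\theta,x. \tag{4}$$

Consequently $B(\theta)=\min_\nu\hat E(\nu|\theta)$ is a lower bound on the energy.

Auxiliary variables on nodes and edges are covered by Statement 1(b). Orders or penalty constants chosen from nearby potentials are covered too, and so is a reparametrization by a fixed number of parallel message passing rounds. Monomials shared by several terms can be merged at the price of a larger radius. Exact reformulations are those with equality in (4).

**Definition 2.** Let $\alpha\ge1$. A binarization has *ratio* $\alpha$ if $B(\theta)\ge LB(\theta)/\alpha$ for all $\theta$. It has *pairwise ratio* $\alpha$ if $B(\theta)\ge LB_{1/\alpha}(\theta)$ for all $\theta$.

Pairwise ratio $\alpha$ implies ratio $\alpha$, and either implies $B\ge0$. A guarantee that loses only on the pairwise terms is familiar from the rounding of Kleinberg and Tardos [8].

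LP-2 is a local binarization, but for the Potts model with $K\ge3$ it has no finite ratio. On one edge of weight $1$ with zero univariate potentials, its objective at the all-$\frac12$ vector is $2-K$.

Earlier optimality results concern different questions. Kolmogorov [9, Theorem 11] shows that roof duality is the tightest bisubmodular relaxation of a *given* quadratic binary function. Windheuser et al. [18] study optimal relaxations over ordered label sets. Berwald et al. [2] compare encodings by the number of bits needed to express general interactions. Gridchyn and Kolmogorov [5] study order-independent relaxations of the Potts model aimed at partial optimality. Here the encoding and the relaxation are both free, and the criterion is the value of the bound.

Some restriction such as locality is necessary, since an unrestricted reduction could solve LP-1 itself. The definition excludes adaptive sequences of cuts, such as expansion moves [4] or the optimization of Lagrange multipliers in [11].

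## 5 Mixtures of Label Orders

We combine Ishikawa's construction [7] with the idea of replacing a metric by a random dominating one [1, 8].

An *order* is a listing $\pi=(\pi_1,\dots,\pi_K)$ of $\mathcal L$. Its prefixes are $S^\pi_k=\{\pi_1,\dots,\pi_k\}$. The distance along the order is

$$d_\pi(i,j)=\sum_{k:\ S_k^\pi\text{ separates }i,j}d(\pi_k,\pi_{k+1})\ \ge\ d(i,j).$$

Define

$$\lambda(d)=\min_P\ \max_{i\ne j}\ \frac{\mathbb E_{\pi\sim P}\,d_\pi(i,j)}{d(i,j)},$$

where $P$ ranges over distributions on orders. This is a linear program, and a basic optimal solution uses at most $\binom K2$ orders.

**Statement 2.** Let $\mathbb E_{\pi\sim P}\,d_\pi\le\lambda d$. There is a binarization of radius $0$, relaxed by roof duality, with $B(\theta)\ge\min_xE_{1/\lambda}(x|\theta)$. In particular it has pairwise ratio $\lambda$. For the Potts model one can take $\lambda=(K+1)/3$.

*Proof.* For each $\pi$ in the support of $P$ and $1\le k<K$, introduce a bit $z^\pi_{s,k}$ with code $\delta_{\{x_s\in S_k^\pi\}}$. Impose $0=z^\pi_{s,0}\le z^\pi_{s,1}\le\dots\le z^\pi_{s,K}=1$ and take the energy

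$$\sum_\pi P(\pi)\Big[\sum_s\sum_{k=1}^K\theta_s(\pi_k)(z^\pi_{s,k}-z^\pi_{s,k-1})+\frac1\lambda\sum_{st}w_{st}\sum_{k=1}^{K-1}d(\pi_k,\pi_{k+1})\,|z^\pi_{s,k}-z^\pi_{t,k}|\Big]. \tag{5}$$

The assumption on $P$ gives (4). The relaxation is the same expression with variables in $[0,1]$. It is exact, because thresholding at a uniformly random level preserves the constraints and the expected value.

For each $\pi$, a feasible binary vector encodes a labeling $x^\pi$. Since $d_\pi\ge d$, the bracket is at least $E_{1/\lambda}(x^\pi|\theta)$. This proves the bound.

For the Potts model let $P$ be uniform. A third label lies between $i$ and $j$ with probability $\frac13$, so $\mathbb E\,d_\pi(i,j)=1+(K-2)/3$. □

Statement 2 compares $B$ with the true minimum. The impossibility results below compare it with the smaller value given by LP-1. All our theorems therefore hold for either benchmark.

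## 6 Extension of a Code to Capacities

To treat all encodings at once, we describe a bit by the set of labels that switch it on, as is done in the search for optimal gadgets [16].

A *capacity* is a non-decreasing function $v:2^{\mathcal L}\to[0,1]$ with $v(\varnothing)=0$ and $v(\mathcal L)=1$. Capacities form a polytope $\mathcal C$. Every $p\in\Delta$ is a capacity via $S\mapsto p(S)$. We identify a family of sets with its indicator function. A label $i$ is *null* for $v$ if $v(S\cup\{i\})=v(S)$ for all $S$. Every capacity has a non-null label.

For a code $c:\mathcal L\to\mathbb B^U$ let $T_u=\{i\mid c(i)_u=1\}$. We extend $c$ to $\mathcal C$ by

$$c(v)_u=\bar v(T_u),\qquad\text{where}\quad \bar v(S)=\tfrac12\big(v(S)+1-v(\mathcal L\setminus S)\big). \tag{6}$$

This extension is affine, and $c(e_i)=c(i)$. For $p\in\Delta$ and $r\in(\frac12,1)$ define the capacity

$$F(p,r)=\{S\mid p(S)>r\}.$$

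Since $c(p)_u=p(T_u)$, we have

$$[c(p)]_r=c(F(p,r)). \tag{7}$$

**Statement 3.** Let $f$ be layered, and let $c(i)$ minimize $f$ for all $i\in A$. If all non-null labels of $v\in\mathcal C$ lie in $A$, then $c(v)$ minimizes $f$.

*Proof.* By (3) it suffices to show that each $[c(v)]_r$ is a minimizer. Note that $\bar v$ is non-decreasing, $\bar v(S)+\bar v(\mathcal L\setminus S)=1$, and $\bar v(S)=\bar v(S\cap A)$. Let $\mathcal W=\{S\subseteq A\mid\bar v(S)>r\}$. This family contains $A$. Because $r>\frac12$, its members are non-empty and pairwise intersecting.

For $S\in\mathcal W$, let $a^S$ be the result of applying $\sqcap$ to all $c(i)$ with $i\in S$. Then $a^S_u=1$ if $S\subseteq T_u$, $a^S_u=0$ if $S\cap T_u=\varnothing$, and $a^S_u=\frac12$ otherwise. No component is $1$ in one of these vectors and $0$ in another. Applying $\sqcup$ to all of them therefore gives $1$ exactly where $\bar v(T_u)>r$, and $0$ exactly where $\bar v(\mathcal L\setminus T_u)>r$. This vector is $[c(v)]_r$, and it is a minimizer by Statement 1(c). □

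We say that a node $s$ is *set to* $v$ if $\nu_s=c_s(v)$. Applying Statement 3 to $\hat E$ and the code $i\mapsto(c_s(i))_{s\in\mathcal V}$, and using (4), we obtain the form needed below.

**Statement 4.** Suppose that $B(\theta)\ge b$, and that for every $i\in A$ the constant labeling $i$ has energy $b$. If all non-null labels of $v$ lie in $A$, then setting all nodes to $v$ gives relaxed energy exactly $b$.

## 7 Subdivided Instances

In this section we fix a local binarization with $B\ge0$. We neutralize its dependence on views by replacing edges with long paths.

Let $\ell=2\rho+2$. A *wire* is a directed path of $2\ell+1$ edges of weight $\frac12$ whose inner nodes have zero potentials. Its two ends may coincide. A view is *plain* if it occurs in the two-way infinite directed path with weights $\frac12$ and zero potentials. Let $c$ and $f$ be the code and the term of a plain node, and let $g$ be the term of a plain edge. We abbreviate $f(c(v))$ by $f(v)$ and $g(c(v),c(v'))$ by $g(v,v')$. Define

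$$J(v,v')=f(v)+g(v,v')+f(v')+g(v',v).$$

The function $J$ is symmetric and convex on $\mathcal C\times\mathcal C$.

**Statement 5.** For all $v\in\mathcal C$ we have $f(v)+g(v,v)=0$, and hence $J(v,v)=0$. Moreover $J(e_i,e_j)\le d(i,j)$.

*Proof.* Take a directed cycle of $2\ell+1$ edges of weight $\frac12$ with zero potentials. All its views are plain. Statement 4 with $b=0$ and $A=\mathcal L$ gives the first claim.

Now label one arc of the cycle by $i$ and the rest by $j$. The energy is $d(i,j)$. In $\hat E$, group each node with its outgoing edge. All groups vanish except two, whose sum is $J(e_i,e_j)$. Apply (4). □

Fix an integer $N\ge1$. Let $\theta$ be an instance with integer weights in which every weighted degree $\deg s$ is at most $N$. Its *subdivision* $\theta^*$ is built as follows. Each edge $st$ is replaced by $w_{st}$ wires from $s$ to $t$ and $w_{st}$ wires from $t$ to $s$. Then $N-\deg s$ closed wires are attached to each $s\in\mathcal V$. The triangle inequality gives

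$$LB_\beta(\theta^*)\ge LB_\beta(\theta)\qquad\text{for all }\beta>0. \tag{8}$$

Deleting the middle edge of every wire leaves one tree for each $s\in\mathcal V$, which we call the *star* of $s$. It has $N$ incoming and $N$ outgoing legs of length $\ell$.

For $a\in\mathbb R_+^{\mathcal L}$, consider the subdivision of a single node with potential $a$. Let $\varphi_a(v)$ be its relaxed energy when all nodes are set to $v$. The function $\varphi_a$ is convex and non-negative, and it depends on $v$ only through $\bar v$. By Statement 4,

$$\varphi_a(v)=0\quad\text{if }a(i)=0\text{ for every non-null label }i\text{ of }v. \tag{9}$$

The functions $\varphi_a$ depend on $N$, whereas $J$ does not.

**Statement 6.** Choose $v_s\in\mathcal C$ for each $s\in\mathcal V$, and set the whole star of $s$ to $v_s$. The relaxed energy of $\theta^*$ then equals

$$\sum_s\varphi_{\theta_s}(v_s)+\sum_{st}w_{st}J(v_s,v_t). \tag{10}$$

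In particular, (10) is at least $B(\theta^*)$.

*Proof.* A view that contains an original node $s$ lies within distance $2\rho+1<\ell$ of $s$, so it is determined by the star of $s$. Every other view is plain, including the views of middle edges and of their ends. The terms inside the star of $s$ are therefore the same as in the subdivision of the single node $s$. They sum to $\varphi_{\theta_s}(v_s)-Ng(v_s,v_s)$, where $g(v_s,v_s)$ is finite by Statement 5. The middle edges contribute

$$\sum_s(N-\deg s)\,g(v_s,v_s)+\sum_{st}w_{st}\big(g(v_s,v_t)+g(v_t,v_s)\big).$$

Add these contributions and substitute $-g(v_s,v_s)=f(v_s)$. □

Call $p\in\Delta$ *generic* if the $2^K$ numbers $p(S)$ are distinct. For such $p$, the family $\mathcal S(p)=\{S\mid\frac12<p(S)<1\}$ contains exactly one side of every split. For $S\in\mathcal S(p)$ put

$$F_S^-(p)=\{T\mid p(T)>p(S)\},\qquad F_S^+(p)=F_S^-(p)\cup\{S\},\qquad J_S(p)=J\big(F_S^-(p),F_S^+(p)\big).$$

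Thus $F_S^-(p)$ and $F_S^+(p)$ are the values of $F(p,r)$ for $r$ just above and just below $p(S)$.

**Lemma 1.** For generic $p$ and $i\ne j$,

$$\sum_{S\in\mathcal S(p):\ S\text{ separates }i,j}J_S(p)\le\tfrac12\,d(i,j).$$

*Proof.* Let $p^i=(1-\varepsilon)p+\varepsilon e_i$ and $p^j=(1-\varepsilon)p+\varepsilon e_j$. Convexity and Statement 5 give $J(p^i,p^j)\le\varepsilon d(i,j)$. By (3) and (7),

$$J(p^i,p^j)=2\int_{1/2}^1J\big(F(p^i,r),F(p^j,r)\big)\,dr.$$

The two families coincide, and the integrand vanishes, unless $r$ lies in

$$I_S=\big[(1-\varepsilon)p(S),\ (1-\varepsilon)p(S)+\varepsilon\big)$$

for some $S$ separating $i$ and $j$. For small $\varepsilon$ the intervals $I_S$, $S\subseteq\mathcal L$, are disjoint. For a separating $S$, the interval lies in $(\frac12,1)$ if $S\in\mathcal S(p)$, and in $(0,\frac12)$ otherwise. In the first case the two families on $I_S$ are $F_S^-(p)$ and $F_S^+(p)$ in some order. Hence $J(p^i,p^j)$ equals $2\varepsilon$ times the sum in the lemma. □

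## 8 The Optimal Ratio for the Potts Model

We now construct one weighted graph whose subdivisions are hard for all binarizations. Let $p$ be uniformly distributed on $\Delta$, so that it is generic with probability $1$. Let

$$\omega(r)=12\,r(1-r),\qquad\text{so that}\quad\int_{1/2}^1\omega(r)\,dr=1.$$

The nodes are the finitely many families $F(p',r)$ with $p'\in\Delta$ and $r\in(\frac12,1)$. For nodes $F$ and $F'=F\cup\{S\}$ with $S\notin F$, let

$$w_{FF'}=\mathbb E_p\Big[\omega(p(S))\,\delta_{\{S\in\mathcal S(p),\ F_S^-(p)=F\}}\Big]. \tag{11}$$

The edges are the pairs $FF'$ of positive weight. The weights are rational, since they are integrals of rational polynomials over rational polytopes.

The next lemma says that a labeling which avoids null labels must cut a large weight. It is close in spirit to the isoperimetric inequality of Mirzakhani and Vondrák [10] for Sperner partitions of the simplex.

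**Lemma 2.** For every node $F$, let $\mu_F\in\Delta$ vanish on the null labels of $F$. Then

$$\sum_{FF'}w_{FF'}\|\mu_{F'}-\mu_F\|\ge d_{\min}(K-1).$$

*Proof.* Define $h:\Delta\to\Delta$ by

$$h(p)=\int_{1/2}^1\omega(r)\,\mu_{F(p,r)}\,dr.$$

This map is piecewise polynomial. It is Lipschitz, because $F(p,r)\neq F(p',r)$ only on a set of $r$ of measure at most $\sum_S|p(S)-p'(S)|$.

If $p_i=0$, then $i$ is null for every $F(p,r)$, and so $h_i(p)=0$. The vector field $h(p)-p$ is thus tangent to every facet of $\Delta$. The divergence theorem in the affine hull of $\Delta$ gives

$$\mathbb E_p\operatorname{div}h(p)=\operatorname{div}(\mathrm{id})=K-1.$$

At a generic $p$, the function $r\mapsto\mu_{F(p,r)}$ can jump only at the points $p(S)$ with $S\in\mathcal S(p)$. Put $\chi_S=\mu_{F_S^+(p)}-\mu_{F_S^-(p)}$. The differential of $h$ is

$$\xi\mapsto\sum_{S\in\mathcal S(p)}\omega(p(S))\,\langle\mathbf 1_S,\xi\rangle\,\chi_S.$$

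Taking its trace on the space of zero-sum vectors and using (2), we get

$$\operatorname{div}h(p)=\sum_{S\in\mathcal S(p)}\omega(p(S))\langle\mathbf 1_S,\chi_S\rangle\le\frac1{d_{\min}}\sum_{S\in\mathcal S(p)}\omega(p(S))\|\chi_S\|.$$

By (11), the expectation of the last sum is the left-hand side of the lemma. □

**Lemma 3.** For every local binarization with $B\ge0$,

$$\sum_{FF'}w_{FF'}J(F,F')\le3\bar d\,\frac{K-1}{K+1}.$$

*Proof.* A set $S$ separates two independent samples from $p$ with probability $2p(S)(1-p(S))=\omega(p(S))/6$. Multiply the inequality of Lemma 1 by $6p_ip_j$ and sum over ordered pairs $i\neq j$:

$$\sum_{S\in\mathcal S(p)}\omega(p(S))J_S(p)\le3\sum_{i\ne j}p_ip_j\,d(i,j).$$

Take expectations, using $\mathbb E\,p_ip_j=1/(K(K+1))$ for $i\ne j$. □

**Theorem 1.** *If a local binarization has ratio $\alpha$, then*

$$\alpha\ge\frac{K+1}3\cdot\frac{d_{\min}}{\bar d}.$$

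*For the Potts model, the smallest ratio of a local binarization is exactly $(K+1)/3$.*

*Proof.* Let $Q$ be a common denominator of the weights (11). Let $\theta^M$ be the instance with weights $Qw_{FF'}$ and potentials $\theta^M_F(i)=M\delta_{\{i\text{ is null for }F\}}$. Take $N$ to be its largest weighted degree.

Apply Statement 6 with $v_F=F$. The univariate part of (10) vanishes by (9). Hence (8) and Lemma 3 give

$$\frac1\alpha LB(\theta^M)\le B\big((\theta^M)^*\big)\le3Q\bar d\,\frac{K-1}{K+1}\qquad\text{for every }M.$$

Let $M\to\infty$. The values $LB(\theta^M)$ stay bounded, so every limit point of optimal solutions of LP-1 vanishes on null labels. Lemma 2 then yields $\liminf LB(\theta^M)\ge Qd_{\min}(K-1)$, which proves the inequality.

For the Potts model $d_{\min}=\bar d=1$, and Statement 2 attains the bound. □

A single order already gives ratio $K-1$ for the Potts model. Arbitrary encodings, auxiliary variables and local adaptation together improve on this by a factor less than $3$. Theorem 1 also nearly settles two other common models.

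**Corollary 1.** Let $\alpha^*$ be the infimum of the ratios of local binarizations.

(a) For the truncated linear metric $\min(|i-j|,T)$ with integer $1\le T\le K-1$,
$$\frac{K+1}{3T}\le\alpha^*\le\frac{K-1}T.$$

(b) For the $\ell_1$ metric on an $n\times n$ grid of labels, $n\ge2$,
$$\frac n2+\frac1{2n}\le\alpha^*\le\frac n2+\frac12.$$

*Proof.* In both cases $d_{\min}=1$. In (a) we have $\bar d\le T$, and the natural order gives the upper bound.

In (b) we have $K=n^2$ and $\bar d=2n/3$. For the upper bound, traverse the rows in alternating directions, choosing the first direction at random. Horizontal neighbors are at distance $1$. Vertical neighbors in column $k$ are at distance $2k-1$ or $2(n-k)+1$, which averages to $n$. Exchanging rows and columns with probability $\frac12$ gives expected distance $(n+1)/2$ for all neighbors. The triangle inequality then gives $\mathbb E\,d_\pi\le\frac{n+1}2d$. □

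## 9 Extracting Orders from a Binarization

For the pairwise ratio we determine the optimum for every metric. We first show that the guarantee forces the relaxed univariate potentials to be linear.

**Lemma 4.** Let a local binarization have pairwise ratio $\alpha$. Let $C\ge1$, $m\ge\alpha C/d_{\min}$ and $N\ge2m$ be integers. Then $H=(\varphi_{e_1},\dots,\varphi_{e_K})$ is an affine map from $\mathcal C$ to $\Delta$, with $H_i(v)=0$ whenever $i$ is null for $v$. Moreover $\varphi_a=\langle a,H\rangle$ for all $a\in\{0,\dots,C\}^{\mathcal L}$.

*Proof.* Let $a^1,\dots,a^n\ge0$ have sum $b\mathbf 1$ with $b\le C$. We claim that

$$\varphi_{a^1}(v)+\dots+\varphi_{a^n}(v)=b\qquad\text{for all }v\in\mathcal C. \tag{12}$$

Let $\theta$ be a path with these potentials and with all weights equal to $m$. For $\mu_1,\dots,\mu_n\in\Delta$, summation by parts and (2) give

$$\sum_k\langle a^k,\mu_k\rangle=b+\sum_{l<n}\Big\langle\sum_{k>l}a^k,\ \mu_{l+1}-\mu_l\Big\rangle\ge b-\frac m\alpha\sum_{l<n}\|\mu_{l+1}-\mu_l\|.$$

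Thus $LB_{1/\alpha}(\theta)\ge b$, and $B(\theta^*)\ge b$ by (8). Every constant labeling of $\theta^*$ has energy $b$. Statements 4 and 6, together with $J(v,v)=0$, give (12).

Applied to $e_1,\dots,e_K$, identity (12) says that the non-negative convex functions $H_i$ sum to $1$. Each of them is therefore finite and also concave, hence affine. The claim about null labels is (9). Finally, apply (12) to $a$ together with $C-a(i)$ copies of each $e_i$. This gives $\varphi_a+C-\langle a,H\rangle=C$. □

Maps with the properties of $H$ are known in cooperative game theory: Weber [17] proved that they are random order values. The next proof follows his argument, with the order chosen so that each step is an optimal transport.

**Lemma 5.** Let $H:\mathcal C\to\Delta$ be affine, with $H_i(v)=0$ whenever $i$ is null for $v$. For $\varnothing\ne S\ne\mathcal L$, let $\psi_S\in\mathbb R^{\mathcal L}$ be the coefficient of $v(S)$ in $H(v)$. Then each $\psi_S$ has zero sum, and there is a distribution on orders with

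$$\mathbb E\,d_\pi(i,j)=\sum_{S\text{ separates }i,j}\|\psi_S\|\qquad\text{for all }i\ne j.$$

*Proof.* Let $X$ be the space of set functions with $v(\varnothing)=0$. The capacity $|S|/K$ is interior to $\mathcal C$ within the hyperplane $v(\mathcal L)=1$ of $X$. So $H$ has a unique linear extension to $X$, and $\sum_iH_i(v)=v(\mathcal L)$.

The functions in $X$ for which $i$ is null are spanned by the capacities $S\mapsto\delta_{\{R\subseteq S\}}$ with $R\ne\varnothing$ and $i\notin R$. The functional $H_i$ vanishes on these. It is therefore a combination of the functionals that define this subspace:

$$H_i(v)=\sum_{S\not\ni i}q(S,i)\big(v(S\cup\{i\})-v(S)\big).$$

The value of $H_i$ at the family of strict supersets of $S$ is $q(S,i)$. Hence $q\ge0$ and $\sum_iq(\varnothing,i)=1$.

For $\varnothing\ne S\ne\mathcal L$ we have $\psi_S=a_S-b_S$, where

$$a_S=\sum_{i\in S}q(S\setminus\{i\},i)\,e_i,\qquad b_S=\sum_{j\notin S}q(S,j)\,e_j.$$

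The identity $\sum_iH_i(v)=v(\mathcal L)$ shows that $\psi_S$ has zero sum. Let $\gamma_S$ be a non-negative matrix with marginals $a_S,b_S$ and cost $\|\psi_S\|$.

Generate an order as follows. Choose $\pi_1=i$ with probability $q(\varnothing,i)$. If the current prefix is $S\ne\mathcal L$ and its last label is $i$, append $j$ with probability $\gamma_S(i,j)/a_S(i)$. By induction on $|S|$, the set $S$ occurs as a prefix with last label $i$ with probability $a_S(i)$. It occurs with last label $i$ and next label $j$ with probability $\gamma_S(i,j)$. So the expected length of the step leaving $S$, counted as zero when $S$ is not a prefix, is $\|\psi_S\|$. Summing over the separating sets proves the lemma. □

**Theorem 2.** *For every metric $d$, the smallest pairwise ratio of a local binarization is exactly $\lambda(d)$. It is attained by a mixture of at most $\binom K2$ label orders.*

*Proof.* Statement 2 gives attainment. Suppose now that a binarization has pairwise ratio $\alpha$. It then has every larger pairwise ratio too, so it suffices to prove $\lambda(d)\le\alpha$ for rational $\alpha$.

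With the normalization $y(1)=0$, the feasible set in (1) is a rational polytope. Choose an integer $Q\ge1$ such that $Q\alpha$ and $Q$ times each vertex are integral. Adding a constant to the scaled vertices, we obtain an integer $C\ge1$ and a set $Y\subseteq\{0,\dots,C\}^{\mathcal L}$ such that

$$\max_{y\in Y}\langle y,\psi\rangle=Q\|\psi\|\qquad\text{for all zero-sum }\psi. \tag{13}$$

Take $m$, $N$ and $H$ as in Lemma 4, with $N\ge Q\alpha$, and take $\psi_S$ as in Lemma 5. Adding the same small number to $v(S)$ and $v(\mathcal L\setminus S)$ at an interior capacity does not change $\bar v$, so it does not change $H(v)$. Hence

$$\psi_{\mathcal L\setminus S}=-\psi_S. \tag{14}$$

Fix a generic $p$ and $S\in\mathcal S(p)$. For $y\in Y$, let $\theta$ have two nodes with potentials $y$ and $C\mathbf 1-y$, joined by an edge of weight $Q\alpha$. By (13), $LB_{1/\alpha}(\theta)\ge C$, and so $B(\theta^*)\ge C$.

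Apply Statement 6 with $F_S^-(p)$ at the first node and $F_S^+(p)$ at the second. These capacities differ only at $S$, so $H(F_S^+(p))-H(F_S^-(p))=\psi_S$. By Lemma 4,

$$C\le C-\langle y,\psi_S\rangle+Q\alpha J_S(p).$$

Since this holds for all $y\in Y$, we get $\|\psi_S\|\le\alpha J_S(p)$. By (14) and Lemma 1, the random order of Lemma 5 therefore satisfies

$$\mathbb E\,d_\pi(i,j)=2\sum_{\substack{S\in\mathcal S(p)\\ S\text{ separates }i,j}}\|\psi_S\|\ \le\ 2\alpha\sum_{\substack{S\in\mathcal S(p)\\ S\text{ separates }i,j}}J_S(p)\ \le\ \alpha\,d(i,j).$$

Thus $\lambda(d)\le\alpha$. □

For the Potts model the optimal ratio and the optimal pairwise ratio coincide. We do not know whether they coincide for every metric. Both theorems concern the worst case over all graphs, and the hard instances have large degrees. They do not determine the best guarantee on image grids.

## Appendix: Binarizations Without an Order

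The order-independent reduction in [15] uses one indicator bit per label, and its relaxation is shown there to be degenerate. We show that for $K\ge4$ no choice of weights or auxiliary edge variables gives this encoding a finite ratio. We then determine how many bits are needed.

**Statement 7.** Let a local binarization have a finite ratio, and let $c$ be the code of its plain nodes. For every $1\le k\le K-1$, this code has a bit $u$ with $|T_u|\in\{k,K-k\}$.

*Proof.* Suppose that there is no such bit for some $k$. For $i\in\mathcal L$ consider the capacity

$$F_i=\{S\mid |S\setminus\{i\}|\ge k\}.$$

The label $i$ is null for $F_i$. If $|S|\ne k$, then $S\in F_i$ exactly when $|S|>k$. By (6), all vectors $c(F_i)$ are thus equal, and $J(F_i,F_j)=0$ for all $i,j$.

Let $\theta$ be a path on nodes $1,\dots,K$ with unit weights, where node $i$ has potential $e_i$. Statement 6 with $N=2$ and $v_i=F_i$, together with (9), gives $B(\theta^*)\le0$. A solution of LP-1 for $\theta$ with cost zero would have the same distribution at all nodes, and this distribution would vanish on every label. Hence $LB(\theta^*)\ge LB(\theta)>0$, which contradicts the finite ratio. □

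This excludes the indicator code for $K\ge4$. It also excludes the usual code of length $\log_2K$ when $K\ge4$ is a power of two.

Call a binarization of the Potts model *order-independent* if permuting the labels of an instance changes the binary problem only by renaming, and possibly complementing, the bits of each node. The renaming must carry the code of each label to the code of its image.

**Theorem 3.** *An order-independent local binarization of the Potts model with a finite ratio uses at least $2^{K-1}-1$ bits at every plain node. There is one that uses exactly $2^{K-1}-1$ bits at every node, is relaxed by roof duality, and has the optimal ratio $(K+1)/3$.*

*Proof.* Permuting the labels does not change a plain view. The set of splits $\{T_u,\mathcal L\setminus T_u\}$ of the plain code is therefore invariant under all permutations. By Statement 7 it contains a split of every size, so it contains all $2^{K-1}-1$ splits.

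For the construction, take one bit per split. Write it as $z_{s,S}=1-z_{s,\mathcal L\setminus S}$, with code $\delta_{\{x_s\in S\}}$, and put $z_{s,\varnothing}=0$ and $z_{s,\mathcal L}=1$. In (5), take $P$ uniform and $\lambda=(K+1)/3$, and substitute $z^\pi_{s,k}=z_{s,S_k^\pi}$. The result is

$$\sum_s\sum_i\theta_s(i)\sum_{S\not\ni i}\frac{z_{s,S\cup\{i\}}-z_{s,S}}{K\binom{K-1}{|S|}}\ +\ \frac3{K+1}\sum_{st}w_{st}\sum_{\varnothing\ne S\ne\mathcal L}\frac{|z_{s,S}-z_{t,S}|}{\binom K{|S|}}, \tag{15}$$

subject to $z_{s,S}\le z_{s,S\cup\{i\}}$. The coefficient of $\theta_s(i)$ is the Shapley value [14] of $i$ in the game $S\mapsto z_{s,S}$.

This binarization is order-independent. It satisfies (4) because it agrees with (5) on encoded labelings. Its roof duality relaxation is (15) with variables in $[0,1]$, which is the relaxation of (5) under additional equality constraints. Its bound is therefore at least that of Statement 2. □

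The energies (5) and (15) are in general minorants of $E$ and not exact reformulations. Unlike LP-2, they come with no persistency guarantee for the original problem.
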